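# How many seven-point trials does rigidity detection need among random outliers?

Claude

*Autonomous unpublished manuscript*

## Abstract

When $k$ of $n$ point matches are correct, random sampling needs about $(n/k)^7$ trials to draw seven correct ones. Moisan and Stival observed that their algorithm ORSA does better by resampling inside the best set found so far. We ask what resampling can achieve asymptotically.

We assume that the correct matches come from a fixed scene with a bounded density in space, with errors at most a small multiple of $k/n$. The two points of an outlier are independent, with unknown densities bounded above and below. For $C\log n\le k\le cn$, and with high probability over the data, a variant of ORSA finds a meaningful rigid set in
$$O\big((n\log n/k^2)^7+\log^2 n\big)$$
expected trials. Thus $\sqrt{n\log n}$ correct matches suffice for a running time of $O(n\log^3 n)$.

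For uniform outliers we prove two lower bounds, both up to logarithmic factors. With exact inliers, independent sampling needs $(n/k)^7$ trials before the original criterion reports anything. With polynomially small noise, every statistical query method needs $(n/k^2)^7$ queries.

**keywords:** point matches, fundamental matrix, rigidity detection, random sampling, local optimization, statistical queries.

## 1 Introduction

Two views of a rigid scene are related by a fundamental matrix, and seven correct matches determine it up to three possibilities. When most matches are wrong, the usual remedy is to draw samples of seven until one is free of outliers [10]. With $k$ correct matches among $n$, this takes about $(n/k)^7$ trials.

Moisan and Stival [13] rate each candidate matrix by a number of false alarms, and add an optimization step that draws new samples from the best set found so far. In half of their runs, 10,000 trials detect 70 correct matches among 500, although $(n/k)^7$ is close to $10^6$. They conclude that the usual formula is too pessimistic, but do not replace it. Can resampling change the order of growth of the number of trials, and what should the new formula be?

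We show that, for random outliers and up to logarithmic factors, $(n/k)^7$ can be replaced by
$$1+(n/k^2)^7 .$$
For $k=n^{0.45}$, the power $n^{3.85}$ becomes $n^{0.7}$. From $k=\sqrt{n\log n}$ on, $O(\log^2 n)$ trials suffice, even when the proportion of correct matches tends to zero.

Most of the progress comes from samples of outliers. Seven well-placed outliers within distance $u$ of their true epipolar lines define a matrix with error $O(u)$, and such outliers are plentiful among the best matches of any matrix with error $O(u)$. The inliers only have to tell a better candidate from a worse one. A band of width $u$ holds about $nu$ outliers, so $k$ inliers stand out as soon as $k\gg\sqrt{nu}$. The search can therefore start at accuracy $k^2/n$ instead of $k/n$.

We make two changes to ORSA. The search is guided by a score that compares the matches with shuffled ones, and the size of the resampled set is drawn at random. Neither change introduces a parameter. The main geometric step is an inequality showing that no matrix far from the truth, however degenerate, has a high score.

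Section 2 sets up the model and reviews earlier work. Section 3 studies the score, and Section 4 the algorithm, with the main result as Proposition 3. Section 5 gives the lower bounds. Three lemmas are proved in the Appendix. The results are asymptotic, and we report no experiments.

## 2 Epipolar geometry and random sampling

### 2.1 Bands and meaningful sets

The image domains $I,I'$ are compact convex sets with non-empty interior. A point is written $m=(x,y,1)^T$, and a match $z=(m,m')$ belongs to $\Omega=I\times I'\subset\mathbb R^4$. We write $|B|$ for Lebesgue measure, and $\mathcal M$ for the 7-dimensional manifold of $3\times3$ matrices with rank 2 and Frobenius norm 1.

Let $e_F(z)=m'^TFm$, and let $w_F(m)$ be the norm of the first two coordinates of $Fm$. The distance from $m'$ to the epipolar line of $m$ is $r_F(z)=|e_F(z)|/w_F(m)$, with $r_F=\infty$ where $w_F=0$. A *band* of $F$ is a set
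$$B(F,\delta)=\{z\in\Omega:\ r_F(z)\le\delta\}.$$
It covers at most a fraction $\alpha=2D'\delta/A'$ of $\Omega$, where $D'$ and $A'$ are the diameter and area of $I'$.

The seven-point algorithm returns, up to sign, the at most three matrices of $\mathcal M$ that fit seven given matches exactly. By convention, it returns nothing if the linear system has rank less than 7 or if the determinant vanishes on its whole kernel.

Following [13], a set of $j\ge8$ matches in a band of such a matrix is *meaningful* if
$$\varepsilon_2(\alpha,n,j)=3(n-7)\binom n7\binom{n-7}{j-7}\alpha^{j-7}\le1.\tag{1}$$

### 2.2 The data

Two finite pinhole cameras $\Pi,\Pi'$ with distinct centres have fundamental matrix $F_*\in\mathcal M$. The error $d(F)$ of a matrix is its distance to the line $\mathbb RF_*$.

**Inliers.** A scene point $X$ has a bounded density on a compact set $K\subset\mathbb R^3$. This set lies strictly in front of both cameras, misses the line through their centres, and projects into the interiors of $I$ and $I'$. Let $\nu_0$ be the law of the exact match $z(X)$. An inlier is $z(X)+\xi$, where $\xi$ is independent of $X$ and $\|\xi\|\le\sigma$. Its law is $\nu$.

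**Outliers.** The two points of an outlier are independent, with densities on $I$ and $I'$ between two positive constants. Their joint law $Q$ is unknown to the algorithm.

The data $S$ consist of $n$ independent matches with law $P=(1-\rho)Q+\rho\nu$. We take $n$ even and write $k=\rho n$.

The positive constants $c,C$ may change from line to line. They depend only on the domains, the cameras, the law of $X$ and the bounds on the outlier densities. Throughout, we assume
$$C_0\log n\le k\le c_0n,\qquad 0\le\sigma\le c_0\rho,\tag{2}$$
where $C_0$ is large, $c_0$ is small, and both are chosen last. The condition on $\sigma$ has the order required by (1), under which $k$ matches can only be meaningful if $\alpha<k/n$.

We record two consequences of the model. First, both marginals of $\nu$ have bounded densities, because image position and depth are smooth coordinates near $K$.

Second, $w_{F_*}>0$ on the support of $\nu_0$. Fix $a>0$ such that the $2a$-neighbourhood of this support lies in $\Omega$ and $w_{F_*}\ge c$ there. Let $V$ be the $a$-neighbourhood. A unit matrix $F$ is within $\sqrt2\,d(F)$ of $\pm F_*$, so
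$$z\in V,\quad |e_{F_*}(z)|\le u,\quad d(F)\le u\le c\quad\Longrightarrow\quad r_F(z)\le Cu.\tag{3}$$
Every inlier lies in $V$ and satisfies $|e_{F_*}|\le C\sigma\le\rho$.

### 2.3 Earlier methods

Resampling among good matches is common in practice. It appears in ORSA [13], in locally optimized RANSAC [6] and its descendants [2] (see [14] for recent work), and, with nested sets, in PROSAC [5]. We know of no proof that such a step lowers the exponent 7 from the point positions alone. Voting methods [1] need no model for the outliers, but their cost bounds grow as a power of the inverse tolerance.

The threshold $k\approx\sqrt n$ is known in linear problems. Zhu et al. [16] prove that Dual Principal Component Pursuit tolerates a number of outliers quadratic in the number of inliers, when both are uniform on unit spheres. This does not cover point matches, whose lifts $m'\otimes m$ lie on a 4-dimensional variety in $\mathbb R^9$ and here have an unknown law. Diakonikolas et al. [7] show that a quadratic dependence on $1/\rho$ is necessary for efficient statistical query methods in high-dimensional regression.

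Our contribution is to reach this threshold for the fundamental matrix, with unknown outlier densities and minimal samples only, and to determine the trade-off below it.

## 3 A criterion to guide the search

### 3.1 Measuring an excess of matches

Before the search starts, we exchange the second points of consecutive matches. This gives a set $\tilde S$ of $n$ *decoys*,
$$(m_{2i-1},m'_{2i})\quad\text{and}\quad(m_{2i},m'_{2i-1}),\qquad 1\le i\le n/2.$$

**Definition 1.** *The guide of $F\in\mathcal M$ is*
$$G(F)=\max_{\delta\ge0}\Big(\sqrt{\#(S\cap B(F,\delta))}-\sqrt{\#(\tilde S\cap B(F,\delta))}\Big).$$

It is computed by sorting $2n$ distances. Maximizing over the tolerance comes from [15, 13], and calibration by decoys is a standard device (see for instance [8]). The square roots put the fluctuations of all bands on the same scale.

### 3.2 The inliers in a wrong band

A wrong matrix can have a narrow band that is rich in inliers. This is governed by the quadratic form
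$$q_F(Y)=(\Pi'Y)^TF\,(\Pi Y),\qquad Y\in\mathbb R^4,$$
whose zero set is the classical critical surface. Let $\lambda_1(F)\ge\lambda_2(F)$ be the two largest absolute values of its eigenvalues, and let $\kappa(F)=\sqrt{\lambda_1\lambda_2}$. The linear map $F\mapsto q_F$ has kernel $\mathbb RF_*$ [12, Result 9.12]. Hence
$$c\,d(F)\le\lambda_1(F)\le C\,d(F).$$

**Lemma 1.** *For $\frac12\le\|F\|\le2$ and $h>0$,*

*(a) $\nu_0(|e_F|\le h)\le C\sqrt{h/d(F)}$;*

*(b) $\nu_0(|e_F|\le h)\le Ch\log(2+1/h)/\kappa(F)$;*

*(c) $|\{z\in\Omega:|e_F(z)|\le h\}|\le Ch\log(2+1/h)$.*

Part (a) alone does not control the guide. When most epipolar lines miss the image, the volume of a band is much smaller than its width. We need a bound in terms of that volume.

**Proposition 1.** *If $F\in\mathcal M$ and $d(F)\ge\rho$, every band $B$ of $F$ satisfies*
$$\nu(B)^2\le C\,|B|/d(F).$$

**Proof of Proposition 1.** Given $\xi$, we have $e_F(z+\xi)=e_{U'^TFU}(z)$, where $U,U'$ are the matrices of two translations of length at most $\sigma$. By (2), $d(U'^TFU)\ge d(F)/2$. Lemma 1(a), averaged over $\xi$, gives
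$$\nu(|e_F|\le h)\le C\sqrt{h/d(F)}.\tag{4}$$
Let $B=B(F,\delta)$ with $\nu(B)>0$. The discs of radius $a$ around the two points of any inlier lie in $I$ and $I'$.

Suppose first that $\delta>a/4$. If $(m,m')\in B\cap\operatorname{supp}\nu$, the section of $B$ above $m$ contains a disc of radius $a/4$. The first marginal of $\nu$ has a bounded density, so $\nu(B)\le C|B|$. This suffices, since $\nu(B)\le1$ and $d(F)\le1$.

Suppose now that $\delta\le a/4$. Choose $(m_0,m_0')\in B\cap\operatorname{supp}\nu$ such that $w=w_F(m_0)$ is at least half the supremum of $w_F$ on this set. Then $|e_F|\le2\delta w$ on this set, and (4) yields
$$\nu(B)^2\le C\delta w/d(F).$$

It remains to prove that $|B|\ge c\delta w$. Consider
$$J=\{m:\ \|m-m_0\|\le a,\ \ |m_0'^TF(m-m_0)|\le aw/4\}.$$
Both $w$ and the norm of the linear form are bounded, so $J$ has area at least $cw$. It is symmetric about $m_0$ and $w_F$ is convex, so $w_F(m)\ge w$ on at least half of $J$. For such $m$,
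$$|m_0'^TFm|\le\delta w+aw/4\le aw/2,$$
and the line $Fm$ passes within $a/2$ of $m_0'$. The section of $B$ above $m$ then has area at least $c\delta$. Integration over $m$ ends the proof. ∎

### 3.3 The guide measures the error

We use the relative deviation inequalities of Vapnik and Chervonenkis [3, Theorem 5.1] in the following form. Take $n$ independent points with law $P$, and a class of sets with VC dimension $v$. With probability at least $1-\eta$, every set $B$ of the class satisfies
$$\Big|\sqrt{\#(S\cap B)}-\sqrt{nP(B)}\Big|\le2\sqrt{v\log(2n+1)+\log(8/\eta)}.\tag{5}$$

Bands are defined by two polynomial inequalities of bounded degree, so their VC dimension is finite. The decoys form two families of $n/2$ independent points, whose law $R$ is the product of the marginals of $P$. Apply (5) to $S$ and to each family, and combine the families by the triangle inequality in $\mathbb R^2$. With probability at least $1-1/(2n)$, all bands then satisfy
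$$\Big|\sqrt{\#(S\cap B)}-\sqrt{nP(B)}\Big|\le\tau,\qquad
\Big|\sqrt{\#(\tilde S\cap B)}-\sqrt{nR(B)}\Big|\le\tau,\tag{6}$$
where $\tau=C\sqrt{\log n}$.

**Proposition 2.** *There are constants $c_2,C_1$ with the following property. For a small enough constant $c_1$, put*
$$u_*=c_1\min\Big(1,\frac{k^2}{n\log n}\Big),\qquad g(u)=\frac{c_2k}{\sqrt{nu}}.$$
*If (6) holds, then for all $F\in\mathcal M$ and $\rho\le u\le u_*$,*
$$d(F)\le u\ \Longrightarrow\ G(F)\ge g(u)\ \Longrightarrow\ d(F)\le C_1u.$$

The guide may have many local maxima. The proposition says that, up to sign, each of its high level sets lies between two balls of comparable radii around $F_*$. The choice of $C_0$ and $c_0$ ensures that $u_*\ge\rho$.

**Proof of Proposition 2.** The marginals of $\nu$ have bounded densities, so $R-(1-\rho)^2Q$ has a density between $0$ and $C\rho$. Therefore
$$R(B)\ge c|B|,\qquad |P(B)-R(B)-\rho\nu(B)|\le C\rho|B|.\tag{7}$$

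Let $d(F)\le u$. By (3), a band $B=B(F,Cu)$ has $\nu(B)=1$, and $|B|\le Cu$. For small $c_1$ we get $P(B)-R(B)\ge\rho/2$ and $P(B)\le Cu$. Hence
$$\sqrt{nP(B)}-\sqrt{nR(B)}\ge\frac{n(P(B)-R(B))}{2\sqrt{nP(B)}}\ge2g(u),$$
which fixes $c_2$. Since $g(u_*)\ge c_2\sqrt{(\log n)/c_1}$, a small $c_1$ gives $4\tau\le g(u_*)\le g(u)$. The first implication follows from (6).

For the second, we may assume $d(F)\ge\rho$. By (7) and Proposition 1, each band of positive volume satisfies
$$\sqrt{nP(B)}-\sqrt{nR(B)}\le\frac{Ck(\nu(B)+|B|)}{\sqrt{n|B|}}\le\frac{Ck}{\sqrt{n\,d(F)}}.$$
Bands of zero volume have $P(B)=0$. Thus $G(F)\ge g(u)$ implies $g(u)/2\le Ck/\sqrt{n\,d(F)}$. This gives $d(F)\le C_1u$, with $C_1\ge1$ independent of $c_1$. ∎

## 4 Algorithm

### 4.1 Guided resampling

Call a size $j$ *admissible* if $j=n$ or if $j$ is a power of two between $8$ and $n$.

```
form the decoys, and set G_best = −∞
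repeat
    with probability 1/2, set j = n
    otherwise draw an admissible size j uniformly
    draw 7 matches uniformly among the first j matches of S
    for each matrix F returned by the seven-point algorithm
        compute the most meaningful set of F, and record it
            if its value of ε₂ is the lowest so far
        if G(F) > G_best
            set G_best = G(F) and F_best = F
            sort S by increasing r_F
until the allowed number of trials is reached
return F_best and the recorded set
```

A trial costs $O(n\log n)$ operations. Drawing $j$ on a dyadic scale plays the same role as the geometric range of search radii in derivative-free optimization [11].

### 4.2 The number of trials

**Proposition 3.** *Assume the model of Section 2.2, including (2). Call a trial successful if it draws seven inliers and returns a matrix $F$ with $d(F)\le C\sigma$, for which the set of all inliers has $\varepsilon_2\le e^{-ck}$.*

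*With probability at least $1-1/n$ over the data, the expected number of trials up to the first success is at most*
$$C\left[\Big(\frac{n\log n}{k^2}\Big)^7+\log n\,\log\frac nk\right].\tag{8}$$
*From that trial on, $d(F_{\rm best})\le Ck/n$.*

For $\sigma=0$, a successful trial returns $F_*$ exactly. The proof rests on the following lemma, whose last assertion applies to outliers as well as inliers.

**Lemma 2.** *There are disjoint balls $V_1,\dots,V_7\subset V$ such that $\nu(V_i)\ge c$ and*
$$|V_i\cap\{|e_{F_*}|\le h\}|\ge ch\qquad(0\le h\le1).$$
*If $z_i\in V_i$ and $|e_{F_*}(z_i)|\le h$ for each $i$, the seven-point algorithm applied to $z_1,\dots,z_7$ returns a matrix with $d(F)\le Ch$.*

**Proof of Proposition 3.** Put $Z_i(u)=V_i\cap\{|e_{F_*}|\le c_3u\}$, and call a sample *$u$-good* if it has one match in each $Z_i(u)$. By Lemma 2, we can fix $c_3\le1$ so that every $u$-good sample yields a matrix with $d(F)\le u$.

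For $\rho\le u\le u_*$ we have $nP(Z_i(u))\ge cnu\ge cC_0\log n$. Apply (5) to the seven nested families $Z_i(\cdot)$, and the Chernoff bound to the inliers. With probability at least $1-1/n$, (6) holds together with
$$\#(S\cap Z_i(u))\ge cnu\quad(\rho\le u\le u_*),\qquad \#\{\text{inliers in }V_i\}\ge ck.\tag{9}$$
Fix such data.

The *levels* are the numbers $\rho,2\rho,4\rho,\dots$ not exceeding $u_*$. Level $u$ is *reached* when $G_{\rm best}\ge g(u)$. Since $G_{\rm best}$ never decreases, a level is never lost. By Proposition 2, drawing a $u$-good sample reaches level $u$.

*The first level.* The largest level $u$ exceeds $u_*/2$. By (9), a sample drawn with $j=n$ is $u$-good with probability at least $(cnu)^7/\binom n7\ge cu_*^7$. This level is therefore reached in at most $Cu_*^{-7}$ expected trials.

*From one level to the next.* Suppose that level $u$ has been reached, so that $d(F_{\rm best})\le C_1u$. For small $c_1$, (3) shows that a band $B(F_{\rm best},Cu)$ contains all inliers and all the sets $Z_i(u)$. By (6), it holds at most $Cnu$ matches.

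These matches come first in the sorted list. Hence there is an admissible $j\le Cnu$ for which the first $j$ matches include them all. This size is chosen with probability at least $c/\log n$. If $u>\rho$, the sample is then $(u/2)$-good with probability at least $(cnu)^7/\binom j7\ge c$.

These bounds hold at every trial, whatever the current $F_{\rm best}$. Level $u/2$ is thus reached within $C\log n$ further expected trials.

*The last level.* For $u=\rho$, the same size satisfies $j\le Ck$. By (9), each trial has probability at least $c/\log n$ of drawing one inlier in each $V_i$. Lemma 2 then gives $d(F)\le C\sigma$, and (3) gives $r_F\le C\sigma$ on all $k'\ge ck$ inliers. By (1) and (2), their set has
$$\varepsilon_2\le n^8\Big(\frac{Cn\sigma}{k'-7}\Big)^{k'-7}\le n^8(Cc_0)^{k'-7}\le e^{-ck}.$$

There are at most $1+\log_2(n/k)$ levels, and summing the waiting times gives (8). Finally, a successful trial has $d(F)\le C\sigma\le\rho$, so it reaches level $\rho$. Proposition 2 gives $d(F_{\rm best})\le C_1\rho$ from then on. ∎

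### 4.3 Remarks

Only seven-point matrices are examined, and (1) already counts them all. The false alarm guarantee of [13] for uniform random data is therefore unchanged.

As noted in [13], independent but non-uniform points can produce meaningful sets, so the recorded set may then be spurious. The guide does not have this defect. Without inliers we have $P=R$, and (6) gives $G(F)\le2\tau$ for every $F$.

At a level $u\gg\rho$, each set $Z_i(u)$ holds about $nu\gg k$ matches. Almost all $u$-good samples then consist of seven outliers.

## 5 Lower bounds

In this section $Q$ is uniform, as in [13]. By Lemma 1(b), a band can only be much richer in inliers than in outliers when $\kappa(F)$ is small. This happens near $F_*$, but also far from it, when the critical surface is close to a double plane. The next lemma shows that the set
$$E(t)=\{F\in\mathcal M:\ \kappa(F)\le t\}$$
is nevertheless no larger, in order of magnitude, than a ball of radius $t$.

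**Lemma 3.** *Let $0<t\le1$. Let $E_0$ be the part of $E(t)$ where $\lambda_1\le t$, and for $i\ge1$ let $E_i$ be the part where $2^{i-1}t<\lambda_1\le2^it$. Then $E_i$ is covered by at most $C2^{6i}$ balls of radius $C2^{-i}t$ centred in $E_i$. In particular, the seventh powers of all the radii sum to at most $Ct^7$.*

### 5.1 The original criterion

**Proposition 4.** *Assume (2), uniform outliers and $\sigma=0$. The probability, over the data and the samples, that $N$ uniformly drawn samples produce a meaningful set is at most*
$$CN\Big(\frac{k\log^3n}{n}\Big)^7.$$

Up to logarithms, contaminated samples therefore do not help to trigger the optimization step of ORSA, which waits for a meaningful set. ORSA also runs this step as a last resort on a non-meaningful set. Proposition 4 does not cover that use.

**Proof of Proposition 4.** By the union bound, it suffices to treat one sample. We may assume that $n$ is large and that $t=\rho\log^2n\le1$.

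*Matrices in $E(t)$.* Take a ball of Lemma 3 with centre $F_0\in E_i$, and put $h=2^{-i}t$. Since $E_i$ is non-empty, $2^it\le C$, so $h\ge ct^2\ge cn^{-2}$. If the sample has a solution in this ball, its seven matches satisfy $|e_{F_0}|\le Ch$. By Lemma 1(a) and (c),
$$P(|e_{F_0}|\le Ch)\le Ch\log n+C\rho2^{-i}\le Ch\log n,$$
where for $i=0$ we simply use $\nu_0\le1$. The seven matches are independent. Summing over the balls, the sample has a solution in $E(t)$ with probability at most $C(t\log n)^7$.

*Other matrices.* Condition on the sample, and let $F\notin E(t)$ be a solution. Put $n'=n-7$ and $\eta=1/\big(3n'\binom n7\big)$. For $1\le i\le n'$, define $\alpha_i$ by
$$\binom{n'}i\alpha_i^i=\eta,$$
so that $\eta/n'\le\alpha_i<1$. Let $B_i$ be the band of $F$ with normalized width $\alpha_i$.

A meaningful set of size $i+7$ requires at least $i$ of the other $n'$ matches to lie in $B_i$. Call the probability of this event $p_i$. We have $p_i\le\binom{n'}iP(B_i)^i$. Since $w_F\le C$ and $\kappa(F)>t$, Lemma 1(b) gives
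$$P(B_i)\le Q(B_i)+C\alpha_i/\log n\le\alpha_i(1+C/\log n).$$
We show that $p_i\le C\eta$, using a large constant $b$.

- **Case $\alpha_i\ge1/10$.** A strip of width $2\delta$ meets $I'$ in an area strictly less than $2\delta D'$. Otherwise two parallel chords of length $D'$ would span a parallelogram with a diagonal longer than $D'$. By compactness, $Q(B_i)\le(1-c)\alpha_i$ in this range. Thus $P(B_i)\le\alpha_i$ and $p_i\le\eta$.

- **Case $i\le b\log n$.** Here $p_i\le\eta(1+C/\log n)^i\le C\eta$.

- **Case $\alpha_i<1/10$ and $i>b\log n$.** We claim that $i\ge\frac32n'\alpha_i$. Otherwise $i<0.15n'$, and
$$\eta\ge\frac{(0.85\,n'\alpha_i)^i}{i!}\ge\frac{(i/2)^i}{i!}\ge\frac12,$$
which is false. Hence $n'P(B_i)\le3i/4$, and the Chernoff bound gives $p_i\le e^{-ci}\le\eta$ for large $b$.

Summing over $i$ and the three solutions adds at most $Cn^{-7}\le C\rho^7$. ∎

### 5.2 Other scores

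Could a different score do much better than the guide? Consensus counts, bounded M-estimator costs and Hough votes are sums over the matches. The statistical query model [9] describes methods that use such sums only to within their sampling error.

**Definition 2.** *A counting method submits measurable functions $\varphi:\Omega\to[0,1]$, adaptively and possibly at random. For each one it receives a number within $\sqrt{n\operatorname{Var}_P\varphi}$ of $n\int\varphi\,dP$. It has no other access to the data, and must work for all answers within this tolerance.*

We now let the cameras vary. The group $GL_3\times GL_3$ acts transitively on matrices of rank 2. For $F$ in a small compact neighbourhood $\mathcal N$ of $F_*$ in $\mathcal M$, we can therefore choose $H_F,H'_F$ close to the identity, smoothly in $F$, with ${H'_F}^TFH_F=F_*$.

The cameras $H_F\Pi$ and $H_F'\Pi'$ have fundamental matrix $F$, and satisfy the assumptions of Section 2.2 with uniform constants. Let $\nu^F$ be their inlier law when the first point is exact and the second has a uniform error in a disc of radius $\sigma>0$.

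**Proposition 5.** *Assume (2) and uniform outliers. Suppose that a counting method with $N$ queries answers "no" with probability at least $2/3$ when $P=Q$. Suppose also that it answers "yes" with probability at least $2/3$ whenever $P=(1-\rho)Q+\rho\nu^F$ with $F\in\mathcal N$. Then*
$$N\ge c\Big(\frac n{k^2\log(1/\sigma)}\Big)^7.$$

For $\sigma=n^{-2}$ this agrees with (8) up to logarithms. The algorithm of Section 4 also draws individual matches, so it is not itself a counting method, and Proposition 5 is not a bound on all algorithms.

Within counting methods, the bound is sharp up to its logarithm. Take $u=c\min(1,k^2/n)$ and query the bands $B(F,Cu)$ over a $u$-net of $\mathcal N$. When inliers are present, one of these $O(u^{-7})$ bands has an expected excess of at least $k/2$, while every tolerance is at most $C\sqrt{nu}<k/4$.

The proof follows the pairwise correlation method of [9, 4]. Lemma 3 supplies the exponent.

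**Proof of Proposition 5.** *Densities.* We first show that $\nu^F$ has a density $f_F\le C/\sigma$ with respect to $Q$. The scene point has a bounded density in the coordinates $(m,\zeta)$, where $\zeta$ is its depth in the first camera.

For fixed $m$, its homogeneous projection in the second camera is $e'+\zeta p(m)$, where $e'$ is the epipole and $e'\times p(m)$ is a fixed non-zero multiple of $Fm$. Two points of $K$ on this ray thus project at distance at least $c\,w_F(m)|\zeta_1-\zeta_2|\ge c|\zeta_1-\zeta_2|$. The depths that project within $\sigma$ of a given $m'$ therefore have measure at most $C\sigma$. Dividing by $\pi\sigma^2$ gives the bound.

*Correlations.* Put $\Lambda=\log(1/\sigma)$. The density $f_{F'}$ vanishes outside $\{|e_{F'}|\le C\sigma\}$, and noise changes $e_{F'}$ by at most $C\sigma$. For the cameras attached to $F$, the quadratic form of $F'$ is $q_{{H_F'}^TF'H_F}$. Lemma 1(b) for these cameras gives
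$$\Gamma(F,F'):=\int f_Ff_{F'}\,dQ\le\frac C\sigma\,\nu^F(|e_{F'}|\le C\sigma)\le\frac{C\Lambda}{\kappa({H_F'}^TF'H_F)}.$$

Let $\mu$ be normalized volume on $\mathcal N$. After normalization, the map $F'\mapsto{H_F'}^TF'H_F$ is bi-Lipschitz on $\mathcal M$, uniformly in $F$. Lemma 3 then gives
$$\mu\{F':\Gamma(F,F')>y\}\le C(\Lambda/y)^7.$$
For any $\mathcal A\subset\mathcal N$ of measure $\theta$, it follows that
$$\int_{\mathcal A}\Gamma(F,F')\,d\mu(F')\le\int_0^\infty\min\big(\theta,C(\Lambda/y)^7\big)\,dy\le C\Lambda\theta^{6/7}.\tag{10}$$

*One query.* Fix $\varphi$ and consider the answer $n\int\varphi\,dQ$. If $\operatorname{Var}_Q\varphi=0$, it is allowed for every $F$. Otherwise put
$$\psi=\frac{\varphi-\int\varphi\,dQ}{\sqrt{\operatorname{Var}_Q\varphi}},\qquad M=\frac{\sqrt{n/2}}k.$$
Since $\operatorname{Var}_P\varphi\ge\frac12\operatorname{Var}_Q\varphi$, the answer is allowed unless $|\int\psi f_F\,dQ|>M$.

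Let $\mathcal A$ be the set where $\int\psi f_F\,dQ>M$, and let $\theta=\mu(\mathcal A)$. By the Cauchy–Schwarz inequality and (10),
$$\theta^2M^2\le\Big\|\int_{\mathcal A}f_F\,d\mu\Big\|^2_{L^2(Q)}=\iint_{\mathcal A^2}\Gamma\,d\mu\,d\mu\le C\Lambda\theta^{13/7}.$$
Hence $\theta\le C(k^2\Lambda/n)^7$. The same holds for $-\psi$.

*All queries.* Fix the random choices of the method, and answer every query by $n\int\varphi\,dQ$. These answers are allowed for all $F$ outside a set of measure $CN(k^2\Lambda/n)^7$, and for those $F$ the output is the same as under $Q$. Averaging over the random choices and over $F$, the two success requirements force $CN(k^2\Lambda/n)^7\ge1/3$. ∎

## 6 Conclusion

For an accurately matched three-dimensional scene among independent random outliers, guided resampling reduces the number of seven-point trials from $(n/k)^7$ to $1+(n/k^2)^7$, up to logarithmic factors. Independent sampling does not trigger the original criterion that early, and no counting method has a better exponent.

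The constants have not been estimated and may be large, so these results do not explain the figures measured in [13] at $n=500$. The model also excludes structured outliers, such as those caused by repeated patterns or a second motion. Whether the last-resort optimization of the original ORSA lowers the exponent remains open.

## Appendix

**Proof of Lemma 1.** Let $q$ be a quadratic form of bounded norm on $\mathbb R^4$ or $\mathbb R^6$, with largest absolute eigenvalues $\lambda_1\ge\lambda_2$. We bound the volume of $\{|q|\le h\}$ in a fixed ball, using orthonormal coordinates $y_i$ that diagonalize $q$.

With all coordinates but $y_1$ fixed, the section has length at most $C\sqrt{h/\lambda_1}$.

Now fix all coordinates but $y_1,y_2$, and put $x_i=\sqrt{\lambda_i}\,y_i$, which stay bounded. The condition becomes $|x_1^2\pm x_2^2+\beta|\le h$ for some $\beta$. With the plus sign, the area is at most $2\pi h$. With the minus sign, the variables $x_1\pm x_2$ bound it by
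$$C\int_0^C\min(1,h/x)\,dx\le Ch\log(2+1/h).$$
The volume is therefore at most
$$C\min\Big(\sqrt{h/\lambda_1},\ \frac{h\log(2+1/h)}{\sqrt{\lambda_1\lambda_2}}\Big).$$

For (a) and (b), note that $|q_F(X,1)|\le C|e_F(z(X))|$ on $K$. The map $(X,s)\mapsto s(X,1)$, for $1\le s\le2$, has Jacobian at least 1 and sends the relevant points into $\{|q_F|\le Ch\}$. The bounded density of $X$ gives both estimates.

For (c), use the map $(m,m',s,s')\mapsto(sm,s'm')$ and the form $(Y,Y')\mapsto Y'^TFY$ on $\mathbb R^6$. Its two largest absolute eigenvalues both equal half the largest singular value of $F$, which is at least $c$. ∎

**Proof of Lemma 2.** A non-zero tangent vector $W$ to $\mathcal M$ at $F_*$ is orthogonal to $F_*$, so $q_W\ne0$. Since $X$ has a density, $e_W$ does not vanish on the whole support of $\nu_0$. The linear forms $W\mapsto e_W(z)$, for $z$ in this support, thus span the dual of the tangent space. Choose $\hat z_1,\dots,\hat z_7$ giving a basis.

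For $\mathbf z=(z_i)$ near $(\hat z_i)$, the map $\Phi_{\mathbf z}(F)=(e_F(z_i))_i$ is uniformly bi-Lipschitz on a fixed neighbourhood of $F_*$ in $\mathcal M$. By the implicit function theorem it has a zero $F$ there, and
$$\|F-F_*\|\le C\|\Phi_{\mathbf z}(F_*)\|\le Ch.$$
The linear system has rank 7 and this zero is isolated, so the seven-point algorithm returns it.

Take for $V_i$ small balls centred at the $\hat z_i$. For small $\sigma$, $\nu(V_i)$ is at least the $\nu_0$-measure of the ball of half the radius, which is positive. Finally, $e_{F_*}$ vanishes at $\hat z_i$ with non-zero gradient, because $w_{F_*}>0$. This gives the volume bound. ∎

**Proof of Lemma 3.** The set $E_0$ lies within $Ct$ of $\pm F_*$. Let $i\ge1$ and $F\in E_i$, and put $s=2^it$ and $h=2^{-i}t$. Then $\lambda_2\le t^2/\lambda_1\le2h$, so the symmetric matrix of $q_F$ is
$$\pm\lambda_1vv^T+O(h)$$
for a unit vector $v\in\mathbb R^4$.

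Let $o,o'$ be unit vectors spanning the kernels of $\Pi,\Pi'$. They are independent, and $q_F(o)=q_F(o')=0$. Hence $|v\cdot o|$ and $|v\cdot o'|$ are at most $C\sqrt{h/s}=C2^{-i}$. So $v$ lies within $C2^{-i}$ of a fixed great circle of the 3-sphere. This tube has a $4^{-i}$-net with at most $C4^i(2^i)^2=C2^{4i}$ points. Replacing $v$ by a nearest net point $\hat v$ changes $\lambda_1vv^T$ by $O(s4^{-i})=O(h)$.

Fix a linear map $\Psi$ on symmetric matrices such that $F-\Psi(q_F)\in\mathbb RF_*$ for all $F$. Then $F$ is within $Ch$ of the space spanned by $F_*$ and $\Psi(\hat v\hat v^T)$. Being a unit matrix, it is within $Ch$ of the unit sphere of that space, which is a circle or a pair of points.

It is also within $Cs$ of $\pm F_*$. For each $\hat v$, these matrices are therefore covered by $Cs/h=C4^i$ balls of radius $Ch$. This makes $C2^{6i}$ balls in all. Doubling the radii lets us centre them in $E_i$. ∎
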